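# CORRIDORS, RIDGES, AND UNIVERSALITY IN JOINT S&P 500/VIX CALIBRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guyon showed that two S&P 500 (SPX) smiles 30 days apart and the VIX smile at the first date are jointly arbitrage-free exactly when some coupling of the SPX and the VIX satisfies a convex order condition in the plane. Working, as he does, with full smiles, we study how far this criterion can be simplified. For a given coupling, the planar condition reduces to explicit inequalities indexed by two strikes. Hence, if there is an arbitrage, there is one generated by a finite sum of ridge functions.

The number of ridges cannot be bounded. When the later SPX law has $n\ge5$ atoms, $2n-3$ ridges suffice and $n-3$ may be necessary; under a support condition the worst case is exactly $n-3$. For SPX laws with continuous positive densities that cross twice, Black–Scholes included, and for every $k$, some VIX law with an atom at zero creates an arbitrage that $k$ ridges cannot generate. Finally, the search for the coupling is universal. Up to affine homeomorphism, the sets of jointly calibrated models are exactly the metrizable compact convex sets, and all of them arise from atomic laws with the VIX in an arbitrarily narrow band.

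## 1. Introduction

Two SPX smiles are consistent with a martingale model if and only if no calendar spread has a negative price [16]. It is natural to look for an equally explicit test when a VIX smile is added. De Marco and Henry-Labordère [5] and Guyon, Menegaux and Nutz [10] studied bounds on VIX derivatives given the SPX smiles. Guyon [8, 9] then prescribed all three smiles, proved that absence of arbitrage is equivalent to the existence of a jointly calibrated model, and computed such models by entropy minimization. Bourgey and Guyon [3] accelerated the computation. Acharya *et al* [1] showed that, with aligned maturities, feasibility over several months is equivalent to feasibility in each month.

For one month, the criterion of [8, Theorem 6] asks for a coupling of the SPX and the VIX under which two planar laws are in convex order. It is regarded there as impractical, because extremal convex functions are dense in dimension two [13]. The appendix of [8] builds candidate arbitrages from convex functions of two variables, leaves open whether they reveal every arbitrage, and suggests, following [10], trying the ridge functions $\psi(ax+y)$.

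Ridge functions compare one-dimensional projections [14], and projections do not determine the convex order in general. See Pinelis [15], and Guéant [7] for further counterexamples and for classes of laws where projections suffice. The general characterization of Wiesel and Zhang [18] still involves an infinite-dimensional family of tests.

In this article we show that the difficulty lies in the choice of the coupling. In the first part, we prove that projections do determine the convex order in this problem, because the larger law lives on a convex curve. One inequality for each pair of strikes is enough, and every market with an arbitrage has one generated by finitely many non-crossing "corridors" (Theorem 4). The geometric idea, that the convex hull of a curve bends along disjoint lines, is familiar from Thurston's pleated surfaces [6].

In the second part, we bound the number of ridges from below. Theorem 7 matches the upper bound $n-3$, which holds when the later SPX law has $n$ atoms and a support condition is met. In particular a single ridge already fails for $n=5$. Theorem 9 shows that no finite number of ridges works for all VIX smiles, even when the SPX smiles are fixed and flat. Its proof starts from a model that leaves the common mass of the two SPX laws in place, as in Hobson and Klimmek [11].

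In the third part, we prove a converse to the observation in [8] that the calibrated models form a compact convex set: every metrizable compact convex set occurs (Theorem 10). Finite systems of linear equations on a cube are encoded with linearly many atoms. The closest result we know is that of De Loera and Onn [4], who represent every rational polytope by three-way tables with prescribed two-dimensional margins; see also Itai [12]. We borrow their device of copying a variable around a cycle. Here only one-dimensional marginals are available and no cell can be forbidden by hand, so every restriction has to come from the martingale and VIX conditions.

Section 2 fixes the notation, Sections 3–5 contain the three parts, and Section 6 concludes.

## 2. Setting and notation

2.1. **Markets and models.** Rates and dividends are zero. Let $\tau$ be 30 days, $\kappa:=2/\tau$ and $L(x):=-\kappa\ln x$. The SPX values $S_1,S_2>0$ at $T_1$ and $T_1+\tau$ and the VIX $V\ge0$ at $T_1$ have prescribed laws $\mu_1,\mu_2,\mu_V$. We call the triple a *market* if it satisfies the following.

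**Assumption 1.** *$\mathbb E^1[S_1]=\mathbb E^2[S_2]<\infty$, both $\ln S_i$ are integrable, and $\mathbb E^V[V^2]=\mathbb E^2[L(S_2)]-\mathbb E^1[L(S_1)]$.*

The set $\mathcal P=\mathcal P(\mu_1,\mu_V,\mu_2)$ of *models* consists of the laws of $(S_1,V,S_2)$ with these marginals such that
$$\mathbb E[S_2\mid S_1,V]=S_1,\qquad \mathbb E[L(S_2/S_1)\mid S_1,V]=V^2. \tag{2.1}$$
An *arbitrage* consists of integrable $u_1,u_V,u_2$ and bounded measurable $\Delta_S,\Delta_L$ such that
$$u_1(s_1)+u_V(v)+u_2(s_2)+\Delta_S(s_1,v)(s_2-s_1)+\Delta_L(s_1,v)\big(L(s_2/s_1)-v^2\big)\ge0 \tag{2.2}$$
everywhere, while the price $\mathbb E^1[u_1]+\mathbb E^V[u_V]+\mathbb E^2[u_2]$ is negative. By [8, Section 3.2 and Theorem 6], $\mathcal P$ is convex and weakly compact, and it is empty if and only if there is an arbitrage.

We use the variable $w=v^2$ and regard $\mu_V$ as the law of $V^2$ when convenient. A *state* $(s,w)$ is identified with the point
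$$z(s,w):=(s,L(s)+w).$$
The states fill the epigraph $\mathcal E$ of $L$, whose boundary $\Gamma$ is a strictly convex curve. Laws of $S_2$ are placed on $\Gamma$ through $s\mapsto z(s,0)$. Then (2.1) says that $z(S_1,V^2),\,z(S_2,0)$ is a planar martingale. Let $\Pi$ be the set of couplings of $\mu_1$ and $\mu_V$. For $\nu\in\Pi$ put
$$G_\nu(\varphi):=\mathbb E^2[\varphi(z(S_2,0))]-\mathbb E^\nu[\varphi(z(S_1,V^2))].$$
By Assumption 1, $G_\nu$ vanishes on affine functions.

2.2. **Functionally generated portfolios.** Let $\varphi$ be convex on $\mathbb R_{>0}\times\mathbb R$ and $\mu_2$-integrable. As in [8], a portfolio *generated by* $\varphi$ has $u_2=\varphi(z(\cdot,0))$, deltas equal to minus a measurable subgradient of $\varphi$ at $z(s_1,v^2)$, and any integrable $u_1,u_V$ with
$$u_1(s)+u_V(v)+\varphi(z(s,v^2))\ge0.$$
It satisfies (2.2), and its price is at least $\sup_{\nu\in\Pi}G_\nu(\varphi)$. If $\varphi$ is Lipschitz and bounded on $\mathcal E$, Kantorovich duality [17, Theorem 1.3] shows that this supremum is the infimum of the prices. Such a $\varphi$ therefore generates an arbitrage if and only if $\sup_\nu G_\nu(\varphi)<0$.

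**Definition 2.** *A $k$-ridge function with slopes $d_1,\dots,d_k$ is a function*
$$\varphi(x,y)=\ell(x,y)+\psi_0(x)+\sum_{i=1}^k\psi_i(y-d_ix),$$
*where $\ell$ is affine and the $\psi_i$ are convex.*

The family suggested in [8] is contained in the case $k=1$. For $p,d\in\mathbb R$ write
$$\lambda_{p,d}(x,y):=p+dx-y,\qquad h_{p,d}(s):=p+ds-L(s),$$
so that $\lambda_{p,d}(z(s,w))=h_{p,d}(s)-w$.

**Lemma 3.** *Suppose that $\mu_1$ and $\mu_2$ are in convex order, and that some $\nu\in\Pi$ satisfies $G_\nu((\lambda_{p,d})_+)\ge0$ for all $p\in\mathbb R$ and $d\in\{d_1,\dots,d_k\}$. Then no $k$-ridge function with these slopes generates an arbitrage.*

*Proof.* On the line, laws with equal means and ordered put prices are in convex order. Each term of $\varphi$ is bounded below by an affine function, so it is $\mu_2$-integrable if $\varphi$ is. Thus $G_\nu$ is nonnegative on each term, and $G_\nu(\varphi)\ge0$. □

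A *chord* $c=(a,b)$, $0<a<b$, is the segment from $z(a,0)$ to $z(b,0)$. Let $\lambda_c$ and $h_c$ correspond to its line. Explicitly,
$$h_c(s)=\frac{(b-s)L(a)+(s-a)L(b)}{b-a}-L(s),$$
which is positive exactly for $a<s<b$. The *corridor* $\varphi_c:=(\lambda_c)_+$ is a single ridge. It is Lipschitz, and on $\mathcal E$ it vanishes outside the compact cap between $c$ and $\Gamma$. Two chords *cross* if their endpoints strictly interlace.

## 3. Corridor portfolios are complete

3.1. **The criterion.** When $\mu_2$ has finite support, let $Q$ be the convex hull of its atoms on $\Gamma$. We call the market *confined* if $z(s,v^2)\in Q$ for all $s\in\operatorname{supp}\mu_1$ and $v\in\operatorname{supp}\mu_V$.

**Theorem 4.** *In any market the following hold.*

(i) *A coupling $\nu\in\Pi$ is the law of $(S_1,V)$ under some model if and only if*
$$\mathbb E^\nu\big[(h_c(S_1)-V^2)_+\big]\le\mathbb E^2\big[h_c(S_2)_+\big]\quad\text{for every chord }c. \tag{3.1}$$

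(ii) *If there is an arbitrage, then one is generated by a finite positive combination of corridors whose chords do not cross.*

(iii) *If $\mu_2$ consists of $n\ge3$ atoms, then $2n-3$ corridors suffice in* (ii)*. If the market is also confined, $n-3$ suffice.*

3.2. **Two uncrossing lemmas.**

**Lemma 5.** *Let $Q$ be a convex polygon with $n\ge3$ vertices, all on $\Gamma$, and let $\varphi$ be convex. There are a triangulation of $Q$ by $n-3$ diagonals $c$, numbers $m_c\ge0$ and an affine $\ell$ such that $\ell+\sum m_c\varphi_c\ge\varphi$ on $Q$, with equality at the vertices.*

*Proof.* Lift each vertex to the height given by $\varphi$. The lower boundary of the convex hull of the lifted points is the graph of a convex function $g\ge\varphi$ on $Q$, equal to $\varphi$ at the vertices. It is affine on polygons whose vertices are vertices of $Q$. Refine these to a triangulation.

Across a diagonal $c$, the affine piece below minus the affine piece above equals $m_c\lambda_c$, and $m_c\ge0$ by convexity. The line of $c$ meets $Q$ only in $c$. Hence $g-\sum m_c\varphi_c$ is affine on each triangle, with the same expression on adjacent triangles, and so it is affine on $Q$. □

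**Lemma 6.** *Let $\psi\ge0$ be a maximum of finitely many affine functions, vanishing on $\mathcal E$ outside a bounded set. There is a finite nonnegative combination $\hat\psi$ of non-crossing corridors with $\hat\psi\ge\psi$ on $\mathcal E$ and $\hat\psi=\psi$ on $\Gamma$. In particular $G_\nu(\hat\psi)\le G_\nu(\psi)$ for all $\nu$.*

*Proof.* Two distinct affine functions agree at no more than two points of $\Gamma$. We can therefore choose $x_1<\dots<x_n$, $n\ge3$, such that $\psi$ vanishes on the part of $\mathcal E$ on or above $e_0:=(x_1,x_n)$, and equals one of its affine pieces $\ell_i$ on the arc from $x_i$ to $x_{i+1}$. Let $C_i$ be the convex hull of that arc, which is the cap below $e_i:=(x_i,x_{i+1})$. Since $\psi$ is convex and $\psi\ge\ell_i$, we have $\psi=\ell_i$ on $C_i$.

Lemma 5, applied to the polygon with these vertices, gives $g=\ell+\sum m_c\varphi_c$. All the $\varphi_c$ vanish on the triangle adjacent to $e_0$. So $\ell$ vanishes at both ends of $e_0$ and is nonnegative at the third vertex, whence $\ell=m_0\lambda_{e_0}$ with $m_0\ge0$.

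For $i\ge1$, the cap $C_i$ and the triangle adjacent to $e_i$ lie on the same side of every diagonal, so $g$ is affine on their union. There $\ell_i-g$ vanishes at both ends of $e_i$ and thus equals $m_i\lambda_{e_i}$. At the third vertex of the triangle, $\ell_i\le\psi=g$ and $\lambda_{e_i}<0$, so $m_i\ge0$. Put
$$\hat\psi:=\sum_c m_c\varphi_c+\sum_{i=0}^{n-1}m_i\varphi_{e_i}.$$
This function equals $g$ on the polygon and $\psi$ on the rest of $\mathcal E$. □

3.3. **Proof of Theorem 4.** (i) Condition (3.1) reads $G_\nu(\varphi_c)\ge0$, and it is necessary by Jensen's inequality.

Conversely, assume (3.1) and let $\varphi$ be a maximum of finitely many affine functions. On $\mathcal E$, the affine function $N(x,y):=y+\kappa x$ dominates a positive multiple of $1+|x|+|y|$. Choose $C>0$ with $|\varphi|\le CN$ on $\mathcal E$. For $R>0$ put $\ell_R:=2CN-R$. Then
$$\max(\varphi,\ell_R)=\ell_R+(\varphi-\ell_R)_+,$$
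and the last term vanishes on $\mathcal E\cap\{CN\ge R\}$. Lemma 6 gives $G_\nu(\max(\varphi,\ell_R))\ge0$. Since $|\max(\varphi,\ell_R)|\le2CN$ on $\mathcal E$, dominated convergence as $R\to\infty$ yields $G_\nu(\varphi)\ge0$.

By monotone convergence the two planar laws are in convex order. Strassen's theorem [16] provides a martingale coupling of them, which is a model.

(ii) If $\mathcal P=\emptyset$, then by (i) the weakly open sets $\{\nu:G_\nu(\varphi_c)<0\}$ cover the compact set $\Pi$. Take a finite subcover, indexed by $c_1,\dots,c_r$. The compact convex set $\{(G_\nu(\varphi_{c_i}))_{i\le r}:\nu\in\Pi\}$ misses $\mathbb R_{\ge0}^r$. Strict separation gives $m_i\ge0$ such that $\psi:=\sum m_i\varphi_{c_i}$ satisfies $\sup_\nu G_\nu(\psi)<0$. The function $\hat\psi$ of Lemma 6 then generates an arbitrage.

(iii) Apply Lemma 5 to this $\psi$ and to $Q$, obtaining $g$. In a confined market $G_\nu(g)\le G_\nu(\psi)$ for all $\nu$, and we may drop the affine part of $g$.

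In general, add to $g$ a large multiple of $(-\lambda_{e_0})_++\sum_{i\ge1}\varphi_{e_i}$, where $e_0$ is the top edge of $Q$ and the $e_i$ are the other edges. This function vanishes on $Q$ and dominates a positive multiple of the distance to $Q$. As $\psi-g$ is Lipschitz and nonpositive on $Q$, the result dominates $\psi$ everywhere, with equality at the vertices. Since $(-\lambda_{e_0})_+=\varphi_{e_0}-\lambda_{e_0}$, we have added $n$ corridors and an affine function. □

## 4. Lower bounds on the number of ridges

4.1. **The exact worst case for confined markets.** The next result shows that the bound $n-3$ cannot be lowered, even if corridors are replaced by ridges of arbitrary profile and slope.

**Theorem 7.** *For every $n\ge5$ there is a confined market, in which $\mu_1,\mu_V,\mu_2$ consist of $2$, $n-3$ and $n$ atoms respectively, that has an arbitrage but none generated by an $(n-4)$-ridge function.*

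*Proof.* *Step 1: a zigzag.* Let $k:=n-3$ and $x_j:=\exp((-1)^jjt)$ for $0\le j<n$, where $t>0$. The triangles $\Delta_j$ with vertices over $x_j,x_{j+1},x_{j+2}$, $0\le j\le k$, triangulate the polygon $Q$ spanned by these points. The diagonals $c_1,\dots,c_k$ are nested: $c_j$ joins $x_j$ and $x_{j+1}$, with $\Delta_{j-1}$ below it and $\Delta_j$ above. Its slope is
$$d_j=-\kappa\,e^{(-1)^jt/2}\,\frac{\delta_j}{\sinh\delta_j},\qquad\delta_j:=(2j+1)t/2.$$
Write $h_j:=h_{c_j}$. For small $t$, the numbers $h_j'(1)=d_j+\kappa$ are nonzero, distinct, and alternate in sign.

Put $w_j:=h_j(1)$ and $s_\pm:=1\pm\eta$. For small $\eta>0$, one of the two states $(s_\pm,w_j)$ is interior to $\Delta_{j-1}$ and the other is interior to $\Delta_j$. Let $\nu_0$ be uniform on these $2k$ states, with marginals $\mu_1,\mu_V$. Split each state barycentrically among the vertices of its triangle, and call the resulting law $\mu_2^0$. It charges every vertex. The functional $G^0(\varphi):=\int\varphi\,d\mu_2^0-\int\varphi\,d\nu_0$ is nonnegative on convex functions and vanishes on each $\varphi_{c_i}$.

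*Step 2: the arbitrage.* Every coupling has the form
$$\nu_q=\nu_0+\sum_jq_j\big(\delta_{(s_+,w_j)}-\delta_{(s_-,w_j)}\big),\qquad\sum_jq_j=0.$$
Let $Y_i:=q_1+\dots+q_i$, so that $Y_0=Y_k=0$, and let $D_i:=h_i(s_+)-h_i(s_-)$. The states with $j<i$ lie below $c_i$ and those with $j>i$ lie above it. Hence, for constants $\theta_i\in(0,1)$,
$$F_i(q):=\int\varphi_{c_i}\,d(\nu_q-\nu_0)=D_i\big((1-\theta_i)Y_{i-1}+\theta_iY_i\big).$$
The $D_i$ alternate in sign. So the recursion
$$m_1=1,\qquad m_i\theta_iD_i+m_{i+1}(1-\theta_{i+1})D_{i+1}=0$$
defines positive numbers with $\sum m_iF_i\equiv0$. Moreover, any $k-1$ of the $F_i$ can be prescribed freely: solve for the $Y_i$ upward from $Y_0$ and downward from $Y_k$.

The $n$ functions $1,x,y,\varphi_{c_1},\dots,\varphi_{c_k}$ are linearly independent on the vertices. Indeed, a combination vanishing there vanishes on every triangle, so it has no kink. Thus some signed measure $\sigma$ on the vertices annihilates affine functions and has $\int\varphi_{c_i}\,d\sigma=-1$ for all $i$. For small $\varepsilon>0$, $\mu_2:=\mu_2^0+\varepsilon\sigma$ defines a confined market. It has an arbitrage, because
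$$G_\nu\Big(\sum m_i\varphi_{c_i}\Big)=-\varepsilon\sum m_i<0\quad\text{for all }\nu\in\Pi.$$

*Step 3: every slope is needed.* Choose disjoint bounded open intervals $U_i\ni d_i$. Any $k-1$ slopes miss some $U_j$. For this $j$, choose $q$ with $F_i(q)=-1$ for all $i\ne j$, and let $\nu:=\nu_{\varepsilon q}$, which is a coupling for small $\varepsilon$. Then $G_\nu=G^0+\varepsilon G^1$, where $G^1$ does not depend on $\varepsilon$ and vanishes on affine functions and on $\varphi_{c_i}$ for $i\neq j$.

Let $\mathcal C$ be the set of affine functions $\ell=a_0+a_1x+a_2y$ with $a_2=0$ or $-a_1/a_2\notin U_j$. It is a finite union of closed polyhedral cones. Cut these by the hyperplanes $\{\ell:\ell(z)=0\}$, where $z$ runs over the vertices and the $2k$ states. We obtain finitely many finitely generated cones, on each of which $G^0(\ell_+)$ and $G^1(\ell_+)$ are linear in $\ell$.

Suppose that a generator $\ell$ has $G^0(\ell_+)=0$. Every triangle has a state in its interior, so equality in Jensen's inequality shows that $\ell$ changes sign on no triangle. Then either $\ell$ has constant sign on $Q$, or $\ell$ is a multiple of some $\lambda_{c_i}$, necessarily with $i\ne j$. In both cases $G^1(\ell_+)=0$.

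It follows that for small $\varepsilon$, simultaneously for all $j$, $G_\nu(\ell_+)\ge0$ on every generator and hence on $\mathcal C$. The case $a_2=0$ shows that $\mu_1$ and $\mu_2$ are in convex order, and Lemma 3 applies. □

*Remark 8.* The lower bound survives smoothing. Let $Y$ and $U$ be independent lognormal variables with $\mathbb E[Y]=1$. Given them, let $Z$ be lognormal with mean 1 and $\mathbb E[L(Z)\mid Y,U]=U$. Taking these independent of the market variables, pass to the laws of $YS_1$, $V^2+U$ and $YZS_2$, which have densities.

Given $(Y,U)$, a slope $d$ in the new market corresponds to the slope $dY$ in the old one. Choosing $j$ according to $Y$ and applying Jensen's inequality in $Z$ gives the coupling required by Lemma 3. The arbitrage persists when $Y$ is close to 1 and $U$ is close to 0 in law, because $\sup_\nu G_\nu(\varphi)$ is weakly upper semicontinuous in the marginals when $\varphi$ is bounded and continuous on $\mathcal E$.

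4.2. **Fixed SPX smiles.** Many ridges can be needed even when the SPX smiles are ordinary. The hypothesis below holds in the Black–Scholes model, where $\ln(f_1/f_2)$ is a concave quadratic in $\ln s$.

**Theorem 9.** *Let $\mu_1,\mu_2$ have equal finite means, integrable logarithms, and continuous positive densities $f_1,f_2$ on $\mathbb R_{>0}$. Suppose that $f_1>f_2$ on $(\alpha,\beta)$ and $f_1<f_2$ outside $[\alpha,\beta]$, where $0<\alpha<\beta<\infty$. Then for every $k$ there is a law $\mu_V$, with an atom at zero, such that $(\mu_1,\mu_V,\mu_2)$ is a market that has an arbitrage but none generated by a $k$-ridge function.*

*Proof.* By strict convexity of $L$, (2.1) forces $S_2=S_1$ on $\{V=0\}$. Every arbitrage-free market therefore satisfies
$$\mu_V(\{0\})\le m:=\int\min(f_1,f_2)\,ds. \tag{4.1}$$
We shall violate (4.1) in a way that $k$ slopes cannot see.

Let $\eta_1:=(f_1-f_2)_+\,ds$ and $\eta_2:=(f_2-f_1)_+\,ds$. They have equal mass and equal first moment. Let $\mathcal H$ be the part of the interior of $\mathcal E$ strictly above the line of the chord $(\alpha,\beta)$. It is open and, being covered by chords parallel to $(\alpha,\beta)$, lies in the convex hull of the support of $\eta_2$ on $\Gamma$. Fix $\bar w>\max h_{(\alpha,\beta)}$ and set
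$$r_j:=64^{-2j-1}\min(\alpha,\beta-\alpha)\quad(0\le j\le k),\qquad J:=[\alpha+r_k,\alpha+8r_0]\subset(\alpha,\beta).$$

*Step 1: a base model.* Consider the probabilities on $\Gamma$ whose density with respect to $\eta_2$ is bounded above and away from zero. Their barycenters form a convex set whose closure contains the support of $\eta_2$, so this set contains $\mathcal H$. The compact set $z(J\times\{\bar w,2\bar w\})\subset\mathcal H$ lies in the convex hull of finitely many such barycenters. Mixing the corresponding probabilities gives a measurable kernel $T(s,w;\cdot)$ on this set, with barycenter $z(s,w)$ and $C^{-1}\eta_2\le T\le C\eta_2$ for some $C$.

We add three measures, each satisfying (2.1).

- The first has $S_2=S_1$ and $V=0$, with $S_1$ distributed as $\min(f_1,f_2)\,ds$.
- The second is $\delta\,\mathrm{Leb}|_J\otimes(\delta_{\bar w}+\delta_{2\bar w})$ followed by $T$. Here $\delta>0$ is so small that its SPX marginals are dominated by $\eta_1$ and $\eta_2$.
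- The third is a martingale coupling of what remains of $\eta_1$ and $\eta_2$, with $V^2:=\mathbb E[L(S_2/S_1)\mid S_1]$.

The last coupling exists by Strassen's theorem. Indeed, the remainders have equal mass and first moment, and a convex function minus its secant over $[\alpha,\beta]$ is nonpositive inside that interval and nonnegative outside.

The sum has SPX marginals $\mu_1,\mu_2$. Let $\nu_*$ be its law of $(S_1,V^2)$. It gives mass at least $m$ to $\{V=0\}$ and dominates a positive multiple of $\mathrm{Leb}|_J\otimes(\delta_0+\delta_{\bar w}+\delta_{2\bar w})$.

For affine $\ell$, the Jensen gap of $\ell_+$ under $T$ is $\min(\int\ell_+\,dT,\int\ell_-\,dT)$. Hence, for some $c_0>0$,
$$G_{\nu_*}(\ell_+)\ge c_0\min\Big(\int\ell_+\,d\eta_2,\int\ell_-\,d\eta_2\Big).$$
The right side is continuous in $\ell$, and positive if $\ell\ne0$ vanishes at a point of $\mathcal H$. The coefficient vector of $\lambda_{p,d}$ has norm at least 1. By homogeneity and compactness, for every compact $Z\subset\mathcal H$ there is $\gamma>0$ such that
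$$G_{\nu_*}((\lambda_{p,d})_+)\ge\gamma\quad\text{whenever }\lambda_{p,d}\text{ vanishes somewhere on }Z. \tag{4.2}$$

*Step 2: $k+1$ couplings with the same marginals.* With $U$ uniform on $[r_j,2r_j]$, put
$$\rho_j:=\mathrm{Law}(\alpha+U)-\tfrac12\mathrm{Law}(\alpha+4U),\qquad\nu_j:=\nu_*+\varepsilon\,\rho_j\otimes(\delta_0-2\delta_{\bar w}+\delta_{2\bar w}).$$
For small $\varepsilon>0$, all the $\nu_j$ are probabilities with first marginal $\mu_1$. Every $\rho_j$ has total mass $1/2$, so they also share their second marginal, which we take as $\mu_V$. The mean of $V^2$ is unchanged, so Assumption 1 holds. Since $\mu_V(\{0\})\ge m+\varepsilon/2$, there is an arbitrage by (4.1).

For $\lambda=\lambda_{p,d}$ and $h=h_{p,d}$ we have
$$G_{\nu_j}(\lambda_+)=G_{\nu_*}(\lambda_+)-\varepsilon\int\chi(h(s))\,\rho_j(ds), \tag{4.3}$$
where $\chi(t):=t_+-2(t-\bar w)_++(t-2\bar w)_+$ takes values in $[0,\bar w]$ and vanishes outside $(0,2\bar w)$.

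*Step 3: a scale missed by the slopes.* The $k+1$ open intervals $\big(L'(\alpha+r_j/64),\,L'(\alpha+64r_j)\big)$ are disjoint. Given $k$ slopes, choose $j$ whose interval contains none of them. Let $d$ be one of the slopes and $r:=r_j$. We claim that for some $t_0\in(0,\bar w)$, independent of $j$, $d$, $p$ and $\varepsilon$,
$$h(\alpha)\le t_0\quad\Longrightarrow\quad h(\alpha+u)_+\le\tfrac12h(\alpha+4u)_+\quad\text{for all }u\in[r,2r]. \tag{4.4}$$

Suppose first that $d\ge L'(t)$, where $t:=\alpha+64r$. Then $h'(s)=(d-L'(t))+\kappa(1/s-1/t)$. On $[\alpha,\alpha+8r]$,
$$\frac{1/s-1/t}{1/\alpha-1/t}=\frac{t-s}{t-\alpha}\cdot\frac\alpha s\ge\frac78\cdot\frac89>\frac34,$$
so $\frac34h'(\alpha)\le h'\le h'(\alpha)$ there. For small $t_0$ this gives
$$h(\alpha+4u)-2h(\alpha+u)\ge uh'(\alpha)-h(\alpha)\ge\kappa r(1/\alpha-1/t)-t_0\ge0.$$

Suppose next that $d\le L'(\alpha+r/64)$. The logarithmic mean of $\alpha$ and $\alpha+u$ is at least $\sqrt{\alpha(\alpha+u)}\ge\alpha+r/3$. So the chord $(\alpha,\alpha+u)$ has slope at least $L'(\alpha+r/3)$. For small $t_0$,
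$$h(\alpha+u)\le t_0-r\big(L'(\alpha+r/3)-L'(\alpha+r/64)\big)\le0.$$
This proves (4.4).

*Step 4: conclusion.* Apply (4.2) to
$$Z:=z\big(\{\alpha\}\times[t_0,2\bar w]\ \cup\ [\alpha,\beta]\times[\bar w,2\bar w]\big)\subset\mathcal H,$$
and take $\varepsilon\le\gamma/\bar w$. This choice does not depend on the slopes. If $\lambda$ vanishes somewhere on $Z$, then (4.3) is at least $\gamma-\varepsilon\bar w\ge0$.

Otherwise, by continuity, either $h>2\bar w$ on $[\alpha,\beta]$, or $h<\bar w$ there and $h(\alpha)<t_0$. In the first case the integral in (4.3) is zero. In the second, $\chi(h)=h_+$ on $J$ and the integral is nonpositive by (4.4). Thus $G_{\nu_j}(\lambda_+)\ge0$ in all cases. The base model shows that $\mu_1$ and $\mu_2$ are in convex order, and Lemma 3 applies. □

## 5. Universality

5.1. **Statement.** Theorem 4 makes the test of a given coupling explicit. We now show that the set of couplings that pass it can have any compact convex shape. Fix $0<v_-<v_+$. Compact convex sets are understood to lie in Hausdorff locally convex spaces.

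**Theorem 10.** *A nonempty compact convex set is affinely homeomorphic to $\mathcal P(\mu_1,\mu_V,\mu_2)$ for some market if and only if it is metrizable. The three laws can be taken atomic, with $V\in[v_-,v_+]$, and finitely supported if the set is a polytope.*

We deduce this from a statement about linear systems. Let $A=(A_{ti})$ be a finite or countable real matrix in which every row and every column has a finite, positive number of nonzero entries. Call $b$ *admissible* if, for all $t$,
$$b_t^+:=b_t+\sum_i(A_{ti})_-\ge0,\qquad b_t^-:=\sum_i(A_{ti})_+-b_t\ge0.$$
This only says that each equation of $A\xi=b$, taken alone, is solvable in the unit cube.

**Proposition 11.** *For such a matrix $A$ there are atomic laws $\mu_1,\mu_2$, and an affine map $b\mapsto\mu_V^b$ from admissible vectors to atomic laws on $[v_-,v_+]$, with the following property. Each $(\mu_1,\mu_V^b,\mu_2)$ is a market, and its set of models is affinely homeomorphic to the possibly empty set*
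$$K(A,b):=\{\xi:\ 0\le\xi_i\le1\text{ for all }i,\ A\xi=b\}$$
*with the product topology. If $A$ has $N<\infty$ nonzero entries, each law has at most $8N$ atoms.*

5.2. **Construction of the market.** The market is a sum of *blocks*, which occupy disjoint ranges of the SPX and share *windows* of VIX values. Each block will have one degree of freedom, and each window will impose one equation.

*Wiring.* An *entry* is a pair $e=(t,i)$ with $A_e\ne0$. Order the entries of each column cyclically, and let $e^+$ be the successor of $e$. We introduce windows $O_e,H_e$ for each entry and $R_t^+,R_t^-$ for each row. Each entry $e=(t,i)$ gives two blocks $e'$ and $e''$, which use three windows each:
$$e':\ O_e,\ H_e,\ R_t^{\operatorname{sgn}A_e};\qquad e'':\ O_e,\ H_{e^+},\ R_t^{-\operatorname{sgn}A_e}.$$
Each $O$ or $H$ window is used by exactly two blocks, and each $R$ window by finitely many.

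*Geometry.* Give the windows $C$ pairwise disjoint open intervals $I_C\subset(v_-^2,v_+^2)$, and choose points $w_C\in I_C$. Choose $B>1$ with $\max h_{(1,B)}>v_+^2$, and $s_C\in(1,B)$ with $h_{(1,B)}(s_C)=w_C$.

For each block $g$, choose $B_g^-<B<B_g^+<2B$ so close to $B$ that, for its three windows, $s_C<B_g^-$ and
$$\big[h_{(1,B_g^-)}(s_C),\ h_{(1,B_g^+)}(s_C)\big]\subset I_C. \tag{5.1}$$
This interval has $w_C$ in its interior. Choose $\varepsilon_C>0$ such that it contains $w_C\pm\varepsilon_C$ for every block using $C$.

Number the blocks $1,2,\dots$, and let $\Lambda_g:=(2B)^j$ if $g$ is the $j$-th block. Let $Q_g$ be the quadrilateral with vertices on $\Gamma$ over
$$\Lambda_g,\quad\Lambda_gB_g^-,\quad\Lambda_gB,\quad\Lambda_gB_g^+.$$
The ranges $[\Lambda_g,\Lambda_gB_g^+]$ are disjoint. The diagonal $(\Lambda_g,\Lambda_gB)$ cuts $Q_g$ into two triangles; write $\lambda_g$ for its affine function.

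The functions $h_c$ are unchanged when their argument and both endpoints are multiplied by the same factor. Hence $z(\Lambda_gs_C,w)\in Q_g$ exactly when $w$ lies in the interval (5.1). At such a state, $-\lambda_g$ equals the *offset* $w-w_C$.

*Weights.* Choose $p_e>0$ with $\sum_ep_e(\Lambda_{e'}+\Lambda_{e''})<\infty$. Then choose $\alpha_i,\beta_t>0$ such that
$$\alpha_i\le p_e\varepsilon_C,\qquad\beta_t|A_e|\le p_e\varepsilon_C$$
for every entry $e=(t,i)$ and every window $C$ of $e'$ or $e''$. Each $\alpha_i$ and each $\beta_t$ is subject to finitely many conditions.

A block $g$ of the entry $e=(t,i)$ has three atoms of $S_1$, at the points $\Lambda_gs_C$. They form a measure $\mu_1^g$. Each window has two values of $V^2$, called levels 1 and 0:

| Type of $C$ | Mass at $\Lambda_gs_C$ | Offset of level 1 | Offset of level 0 |
|---|---|---|---|
| $O$ | $p_e$ | $\alpha_i/p_e$ | $-\beta_t\lvert A_e\rvert/p_e$ |
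| $H$ | $\alpha_i/\varepsilon_C$ | $0$ | $\varepsilon_C$ |
| $R$ | $\beta_t\lvert A_e\rvert/\varepsilon_C$ | $-\varepsilon_C$ | $0$ |

All masses are at most $p_e$, and all these states lie in $Q_g$.

For $j\in\{0,1\}$, let $\mu^{g,j}$ be the measure that puts the three atoms at level $j$ and then splits each state barycentrically among the vertices of its triangle. It satisfies (2.1). For both values of $j$, the offset $D$ satisfies
$$\int D_+\,d\mu^{g,j}=\alpha_i,\qquad\int D_-\,d\mu^{g,j}=\beta_t|A_e|. \tag{5.2}$$
The splitting preserves the integrals of $1,x,(\lambda_g)_+,(\lambda_g)_-$, and these form a basis of the functions on the four vertices. So $\mu^{g,0}$ and $\mu^{g,1}$ have the same $S_2$-marginal $\mu_2^g$. Set $\mu_1:=\sum_g\mu_1^g$ and $\mu_2:=\sum_g\mu_2^g$.

The measure $\mu_V^b$ gives each window the total mass of the $S_1$-atoms attached to it. In $O$ and $H$ windows this mass is divided equally between the two levels. In $C=R_t^\pm$, level 1 receives $\beta_tb_t^\pm/\varepsilon_C$ and level 0 receives the rest. Both are nonnegative because $b_t^++b_t^-=\sum_i|A_{ti}|$. Summing over the windows gives
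$$\int D_+\,d\mu_V^b=\sum_{e=(t,i)}2\alpha_i,\qquad\int D_-\,d\mu_V^b=\sum_{e=(t,i)}2\beta_t|A_e|. \tag{5.3}$$
These are the sums of (5.2) over all blocks, and they are finite.

It follows that $V^2$ has the same integral under $\mu_V^b$ as under $\sum_g\mu^{g,0}$, which is the last condition of Assumption 1. The other conditions follow from (2.1) for the blocks and the choice of the $p_e$. The three measures have the same finite mass. We divide by it, and omit this common factor below.

5.3. **Proof of Proposition 11.** Let $\mu$ be a model for this market.

*The blocks separate.* If $K$ lies strictly between the ranges of two consecutive blocks, then $\mathbb E[(S_1-K)_+]=\mathbb E[(S_2-K)_+]$. By equality in Jensen's inequality, $S_1$ and $S_2$ lie on the same side of $K$ almost surely, as in the decomposition of [2]. Thus $\mu=\sum_g\mu^g$, where $\mu^g$ has SPX marginals $\mu_1^g,\mu_2^g$.

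Under $\mu^g$ the state is a barycenter of vertices of $Q_g$. By (5.1), $S_1=\Lambda_gs_C$ therefore forces $V^2$ to be one of the two levels of $C$.

*Each block has one degree of freedom.* Jensen's inequality gives
$$\int D_-\,d\mu^g\le\int(\lambda_g)_+\,d\mu_2^g=\beta_t|A_e|.$$
By (5.3), both sides have the same finite sum over $g$, so equality holds in every block. Consequently, given the state, $\lambda_g(z(S_2,0))$ does not take both signs. The conditional law of $S_2$ is thus carried by one triangle, and it is the barycentric splitting. Since $\int D\,d\mu^g=-\int\lambda_g\,d\mu_2^g$, we also get $\int D_+\,d\mu^g=\alpha_i$.

Let $\theta_O,\theta_H,\theta_R$ be the fractions of the three atoms of $g$ placed at level 1. By the table, the two equalities read
$$\theta_O+(1-\theta_H)=1,\qquad(1-\theta_O)+\theta_R=1.$$
The three fractions therefore have a common value $\theta_g$, and
$$\mu=\sum_g\big(\theta_g\,\mu^{g,1}+(1-\theta_g)\,\mu^{g,0}\big). \tag{5.4}$$

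*The VIX smile imposes the system.* Conversely, every measure (5.4) with $\theta_g\in[0,1]$ satisfies (2.1) and has SPX marginals $\mu_1,\mu_2$. It matches $\mu_V^b$ on $O_e$ and $H_{e^+}$ if and only if
$$\theta_{e'}+\theta_{e''}=1,\qquad\theta_{e''}+\theta_{(e^+)'}=1.$$
Going around the cycle of column $i$, this means that $\theta_{e'}=\xi_i$ and $\theta_{e''}=1-\xi_i$ for a single $\xi_i\in[0,1]$. The condition on $R_t^+$ then becomes
$$\sum_i(A_{ti})_+\,\xi_i+\sum_i(A_{ti})_-\,(1-\xi_i)=b_t^+,$$
that is, $(A\xi)_t=b_t$. The window $R_t^-$ gives the same equation.

So (5.4) defines an affine bijection from $K(A,b)$ onto $\mathcal P$. It is continuous by dominated convergence, and $K(A,b)$ is compact, so it is a homeomorphism. In the finite case there are $2N$ blocks and at most $4N$ windows. The laws $\mu_1,\mu_V^b,\mu_2$ thus have at most $6N$, $8N$ and $8N$ atoms. □

5.4. **Proof of Theorem 10.** The weak topology on $\mathcal P$ is metrizable, which gives necessity.

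Conversely, let $K$ be nonempty, compact, convex and metrizable. A countable separating family of continuous affine functions embeds it in $[0,1]^{\mathbb N}$. By the Hahn–Banach and Lindelöf theorems, its image is cut out of this cube by countably many inequalities $\sum_ia_{ti}\xi_i\le b_t$, each involving finitely many variables.

Turn each inequality into an equation by adding a slack term $M_t\zeta_t$, with $\zeta_t\in[0,1]$ and $M_t>0$ large. Replace $\xi_i$ by copies $\xi_{i,1},\xi_{i,2},\dots$ subject to $\xi_{i,t}=\xi_{i,t+1}$, and use the $t$-th copy in the $t$-th inequality. Every row and column now has a finite, positive number of nonzero entries. The new variables are continuous affine functions of the old ones, so the solution set is affinely homeomorphic to $K$. The right-hand side is admissible because there is a solution, and Proposition 11 applies.

For a polytope, use finitely many variables and inequalities, including $\xi_i\le1$ for each $i$, and no copies. □

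*Remark 12.* In these markets the SPX calendar spreads vanish between blocks. In the finite case this can be avoided at the cost of one large VIX value. Take a chord $c$ whose endpoints enclose all SPX atoms and such that $w^*:=\max h_c>v_+^2$, the maximum being attained at $s^*$. Mix the market with the one in which $S_1=s^*$, $V^2=w^*$ and $S_2$ is an endpoint of $c$.

Every model for the mixture has $V^2\le h_c(S_1)$, with equality only if $S_2$ is an endpoint of $c$. So the event $\{V^2=w^*\}$ carries exactly the added component, and the set of models is unchanged up to affine homeomorphism. All calendar spreads struck between the endpoints of $c$ now have positive prices.

## 6. Conclusion

The criterion of [8] can be improved in one respect. Its planar convex order condition is equivalent to the two-strike inequalities (3.1), and finite sums of corridors generate an arbitrage whenever there is one. Two further simplifications are impossible. No fixed number of ridges suffices, even with Black–Scholes SPX smiles. And any exact test for joint arbitrage also decides the feasibility of arbitrary linear systems on a cube, of size proportional to the number of atoms.

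These are worst-case results about exact, full smiles. The encoding of Section 5 uses real numbers and logarithms, and we make no claim about bit complexity. We have not estimated the size of the arbitrages that $k$ ridges miss, and we do not claim that they occur in market data. Whether Theorem 10 holds for marginals with densities remains open.
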